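# Qualitative Conditions for Tractable Diagnosis in Belief Nets of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Henrion (1991) used the signs of influences and synergies to bound diagnostic probabilities in two-level belief nets, and asked how far such knowledge can be pushed in other networks. We show that it can guarantee efficient inference at any depth and for any topology. Suppose the probability of each variable is an increasing, subadditive function of its set of present parents. Then the probability of $m$ positive findings, however small, and the posterior probability of every disease can be estimated to relative error $\varepsilon$ in time $m^{O(m)}$ times a polynomial in the network size and $1/\varepsilon$. Under negative additive synergy the first factor falls to $2^{O(m)}$. No parametric form is assumed, and the result is new even for one finding. The condition is sharp: adding any leak-free increasing gate that violates subadditivity makes approximate diagnosis from a single finding NP-hard. The main tool is an exact procedure for merging two independently sampled explanations into one.

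## 1 INTRODUCTION

Diagnosis usually means conditioning on evidence that was very unlikely in advance. Forward simulation rarely produces such evidence, and in general belief nets both exact and approximate inference are NP-hard (Cooper, 1990; Dagum & Luby, 1993). It is natural to look for properties that an expert can vouch for, and that make inference easy whatever the numbers and however many loops there are.

Henrion (1991) proposed qualitative properties for this purpose. His TopN algorithm searches a tree of hypotheses and bounds the unexamined probability from the explanatory power of single diseases. The bounds hold in two-level networks with independent diseases, positive influences and negative product synergy. He left open whether qualitative knowledge can do similar work in more general networks, and singled out prior dependence among diseases.

Search has since been extended to deeper networks (Poole, 1993; Huang & Henrion, 1996), and variational methods give other bounds (Jaakkola & Jordan, 1999). Neither approach guarantees a given accuracy in polynomial time. Known guarantees for unrestricted topology need numerical or parametric assumptions. Dagum and Luby (1997) require conditional probabilities that are not extreme, and Kearns and Saul (1998) require two levels with weak links. Quickscore (Heckerman, 1989) is exact and exponential only in the number of positive findings, but requires two levels and noisy ORs.

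The closest work concerns network reliability. In a multilevel noisy-OR network, the probability of one positive finding is a two-terminal reliability. Feng and Guo (2023) and Amarilli et al. (2023) gave fully polynomial approximation schemes for it, building on the automaton counting algorithm of Arenas et al. (2021). Feng, Fu and Guo (2026) removed the restriction to acyclic graphs. These methods depend on independent link events, which make a finding present exactly when some causal path to it is open. A network known only through qualitative properties need have no such representation.

This paper gives an approximation scheme that needs only the qualitative properties. First I define the networks and state the results. I then prove a merging theorem, which replaces the missing link events and gives upper and lower bounds for partial hypotheses. Next I use it to evaluate any partial hypothesis from those with at most one variable present. The evaluations guide a randomized search, whose outer organization follows Arenas et al. and Feng and Guo. Finally, I show where tractability ends.

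## 2 THE NETWORKS

There are $n$ binary variables, numbered so that parents precede children. They may stand for diseases, intermediate states or findings. The *gate* $g_u(s)$ is the probability that $u$ is present when $s$ is the set of earlier variables that are present. Members of $s$ numbered $u$ or higher are ignored. Gate values are multiples of $2^{-b}$, supplied by a subroutine at unit cost, so the number of parents is unrestricted.

**Assumption 1 (POS):** Influences are positive: $g_u(s)\le g_u(s')$ whenever $s\subseteq s'$.

**Assumption 2 (SUB):** Influences are subadditive: $g_u(s\cup s')\le g_u(s)+g_u(s')$ for disjoint $s,s'$.

The next condition, due to Wellman (1990), implies SUB.

**Assumption 3 (NAS):** There is negative additive synergy: if $s\subseteq s'$ and $z$ is disjoint from $s'$, then
$$g_u(s'\cup z)-g_u(s')\le g_u(s\cup z)-g_u(s).$$

POS and NAS hold for leaky noisy ORs, and for any gate that is an increasing concave function of a nonnegatively weighted sum. One example is the *capped linear* gate $\min(1,\lambda+\sum_{v\in s}w_v)$ with $\lambda,w_v\ge0$, which includes priors, copies and the logical OR. A maximum of several such gates satisfies POS and SUB.

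These gates cannot in general be simulated by noisy ORs, even with hidden variables. Take $g(s)=\min(|s|,2)/2$ on three parents. In a noisy-OR simulation, the random set of parents joined to the output by open paths would have to meet every pair. It would therefore have at least two members, yet its expected size would be $3/2$.

## 3 INFERENCE RESULTS

Let $F$ be a set of $m\ge1$ variables. We also write $F$ for the event that all of them are present.

**Theorem 1 (tractability):** Assume POS and SUB. Given $\varepsilon,\gamma\in(0,1)$, a randomized algorithm does the following with probability at least $1-\gamma$:

- It estimates $P(F)$ within a factor $1\pm\varepsilon$.
- If $P(F)>0$, it constructs an exact sampler for the posterior distribution given $F$.

The running time, and the expected time per sample, are at most
$$m^{O(m)}\,\mathrm{poly}\big(n,b,1/\varepsilon,\log(1/\gamma)\big).$$
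Under POS and NAS, the factor $m^{O(m)}$ can be replaced by $2^{O(m)}$.

The posterior of a disease $d$ is $P(F\cup\{d\})/P(F)$, so it too is obtained to small relative error.

For a fixed finite set $\Gamma$ of gates, a *$\Gamma$-network* is one in which every gate is capped linear or belongs to $\Gamma$. A gate is *leaky* if $g(\varnothing)>0$.

**Theorem 2 (dichotomy):** Let the gates in $\Gamma$ satisfy POS.

(a) If each gate in $\Gamma$ is subadditive or leaky, then the conclusion of Theorem 1, with factor $m^{O(m)}$, holds for $\Gamma$-networks.

(b) Otherwise, already for $m=1$, it is NP-hard to approximate $P(F)$ within a factor 2, or a posterior probability within $\pm1/4$.

## 4 NOTATION

Write $[i]=\{1,\dots,i\}$. A *partial hypothesis at depth $i$* is a set $h\subseteq[i]$, listing those of the first $i$ variables that are present.

We generate the other variables by thresholds, as in Kempe, Kleinberg and Tardos (2003). Let the $\theta_u$ be independent and uniform on $\{2^{-b},2\cdot2^{-b},\dots,1\}$. Start from $h$, and for $u=i+1,\dots,n$ add $u$ to the current set $s$ if $\theta_u\le g_u(s)$. Call the final set $C_i(h,\theta)$. It depends only on the thresholds after $i$. By POS, it increases with $h$ and decreases with $\theta$.

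**Definition 1 (plan):** For $J\subseteq F$, the vector $\theta=(\theta_{i+1},\dots,\theta_n)$ is a *plan* for $(h,J)$ if $J\subseteq C_i(h,\theta)$. Let $\mu_i(h,J)$ be the uniform probability measure restricted to these plans, without renormalization. Let $V_i(h,J)$ be its total mass.

Thus $V_i(h,J)$ is the likelihood of $J$ given $h$, summed over all extensions of $h$. We have $P(F)=V_0(\varnothing,F)$, $V_n(h,J)=\mathbf 1[J\subseteq h]$, and
$$V_{u-1}(h,J)=g_u(h)\,V_u(h\cup\{u\},J)+(1-g_u(h))\,V_u(h,J). \qquad [1]$$
We can decide whether $V_i(h,J)=0$ by trying the smallest thresholds.

In Sections 5 to 7 the depth $i$ is fixed, and is omitted from $V$ and $\mu$. A *split* of $J$ is an ordered pair $(J_1,J_2)$ of disjoint sets with union $J$. We write $x\approx_\delta y$ for $e^{-\delta}y\le x\le e^\delta y$. For measures this is meant pointwise.

## 5 ATTRIBUTION AND THE MERGING THEOREM

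Causes acting together can achieve more than independent attempts by each. With $g(s)=|s|/2$ on two parents, the pair succeeds with certainty, while two independent attempts succeed with probability $3/4$. So we cannot sample the effects of two causes separately and take their union. Instead we attribute each effect to a cause.

Give each member of $h$ a label from $1,\dots,r$, and generate the later variables in order. On reaching $u$, let $s_l$ be the set of present variables with label $l$. Make $u$ present with label $l$ with probability
$$a_1=g_u(s_1),\qquad a_l=g_u(s_1\cup\dots\cup s_l)-g_u(s_1\cup\dots\cup s_{l-1})\quad(l\ge2),$$
and absent otherwise. These are the usual marginal contributions (Shapley, 1971). They are nonnegative and sum to the correct probability for $u$.

Call the labelled outcome a *run* $\omega$, and its probability $P(\omega)$. We consider only runs with $P(\omega)>0$. For a set $G$ of labels, $\omega_G$ is the set of variables with labels in $G$, including those in $h$.

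A run with present set $x$ can be *converted* to thresholds. Draw $\theta_u$ uniformly from the values at most $g_u(x)$ if $u\in x$, and from the remaining values otherwise. This is the law of $\theta$ given $C_i(h,\theta)=x$. Conversion therefore carries $P$, restricted to the runs containing $J$, to $\mu(h,J)$.

**Definition 2 (self-sufficient):** A set $G$ of labels is *self-sufficient* if, at every step of every run,
$$\sum_{l\in G}a_l\le g_u\Big(\bigcup_{l\in G}s_l\Big).$$

Under SUB with $r=2$, both $\{1\}$ and $\{2\}$ are self-sufficient. Under NAS every $G$ is self-sufficient. Indeed, for $l\in G$, deleting the sets with labels outside $G$ from the formula for $a_l$ can only increase it. The resulting terms telescope to at most the right-hand side.

**Procedure Merge.** Fix disjoint self-sufficient sets $G_1,G_2$ and sets $J_1,J_2\subseteq F$. Let $h_j$ be the part of $h$ labelled in $G_j$. The input is a pair $\theta^1,\theta^2$. Fail unless each $\theta^j$ is a plan for $(h_j,J_j)$.

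Then take $u=i+1,\dots,n$ in turn. Let $z_j$ be the set currently labelled in $G_j$. Say that side $j$ *needs* $u$ if $J_j\not\subseteq C_u(z_j,\theta^j)$, so that its plan would fail without $u$.

1. If neither side needs $u$, generate $u$ and its label as in an ordinary run.
2. If only side $j$ needs $u$, make $u$ present with label $l\in G_j$ with probability $a_l/g_u(z_j)$. Fail with the remaining probability.
3. If both sides need $u$, fail.

If no step fails, output the run.

To describe the output, let $s\subseteq[n]$. For $i\le t\le n$, let $A_t$ be the condition $J\subseteq C_t(s\cap[t],\theta)$. Call $u>i$ *needed* if $J\not\subseteq C_u(s\cap[u-1],\theta)$. Define
$$K(\theta;s,J)=\prod_{u\text{ needed}}\frac1{g_u(s)}\quad\text{if }A_i,\dots,A_n\text{ all hold},$$
and $K=0$ otherwise. If $A_{u-1}$ holds and $u$ is needed, then $\theta_u\le g_u(s)$. So no denominator vanishes.

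**Theorem 3 (merging):** For every input and every run $\omega$,
$$\Pr[\text{Merge outputs }\omega]=P(\omega)\,K(\theta^1;\omega_{G_1},J_1)\,K(\theta^2;\omega_{G_2},J_2). \qquad [2]$$
Moreover, for self-sufficient $G$ and uniform $\theta$,
$$E_\theta\,K(\theta;\omega_G,J)=\mathbf 1[J\subseteq\omega_G]. \qquad [3]$$

**Proof:** We first check that Merge maintains the conditions $A_t$ for each side. The initial test gives $A_i$. Suppose $A_{u-1}$ holds for side $j$. If this side does not need $u$, then $A_u$ holds whatever happens to $u$, by POS. If it needs $u$, then $A_{u-1}$ implies both $\theta^j_u\le g_u(z_j)$ and $J_j\subseteq C_u(z_j\cup\{u\},\theta^j)$. Merge either fails or labels $u$ in $G_j$, and in the latter case $A_u$ holds. Step 2 is well defined, because $g_u(z_j)>0$ and $G_j$ is self-sufficient.

Hence both sides of [2] vanish unless all the conditions hold for both sides along $\omega$. If they do hold, $A_u$ shows that side $j$ can need $u$ only when $u\in\omega_{G_j}$. So step 3 never arises along $\omega$. Each step of $\omega$ is taken with its ordinary probability, divided by $g_u(z_j)$ when side $j$ needs $u$. This proves [2].

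For [3], put $s=\omega_G$. Define $K_t$ like $K$, but using only the conditions $A_t,\dots,A_n$ and the needed variables after $t$. It depends only on the thresholds after $t$. We claim that averaging $K_{u-1}$ over $\theta_u$ gives $K_u$. This is clear if $K_u=0$, so assume $K_u>0$. Whether $u$ is needed does not depend on $\theta_u$.

- If $u$ is not needed, then $A_{u-1}$ holds for every $\theta_u$, by POS. Thus $K_{u-1}=K_u$.
- If $u$ is needed, then $A_u$ forces $u\in s$. Self-sufficiency and $P(\omega)>0$ give $g_u(s)>0$. Now $A_{u-1}$ holds exactly when $\theta_u\le g_u(s)$. This has probability $g_u(s)$, which cancels the new factor.

The claim follows. Since $K_i=K$ and $K_n=\mathbf 1[J\subseteq s]$, so does [3]. QED.

## 6 BOUNDS FOR PARTIAL HYPOTHESES

By [2] and [3], Merge carries the measure $\mu(h_1,J_1)\times\mu(h_2,J_2)$ exactly to
$$P(\omega)\,\mathbf 1[J_1\subseteq\omega_{G_1},\ J_2\subseteq\omega_{G_2}]. \qquad [4]$$
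We may also average [2] over $\theta^1$ alone. Merge succeeds only when $\theta^1$ is a plan, so for every fixed $\theta^2$,
$$\sum_\omega P(\omega)\,\mathbf 1[J_1\subseteq\omega_{G_1}]\,K(\theta^2;\omega_{G_2},J_2)\le V(h_1,J_1). \qquad [5]$$

We use the inequality of Harris (1960): two increasing functions of independent real variables have nonnegative covariance. The same then holds for two decreasing functions.

**Theorem 4 (LB and UB):** Assume POS and SUB. For $h_1,h_2\subseteq h$ and any split of $J$,
$$V(h,J)\ge V(h_1,J_1)\,V(h_2,J_2). \qquad [6]$$
If $h_1,h_2$ partition $h$, then
$$V(h,J)\le\sum_{\text{splits of }J}V(h_1,J_1)\,V(h_2,J_2). \qquad [7]$$

**Proof:** Being a plan for $(h_j,J_j)$ is a decreasing event in $\theta$, and a plan for both pairs is a plan for $(h,J)$. Harris's inequality gives [6].

For [7], give $h_j$ the label $j$. As the split varies, the events in [4] partition the runs containing $J$. Merge does not increase mass. QED.

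The best lower bound is thus within a factor $2^m$ of the upper bound, however deep the network. Inequality [7] is an analogue of the inequality of van den Berg and Kesten (1985). For one finding under NAS, it also follows from the submodularity theorem of Mossel and Roch (2010). The algorithm needs the stronger fact that Merge realizes [7] by rejection sampling.

## 7 EVALUATING A PARTIAL HYPOTHESIS

Put $\xi=1/(2n)$ and $\eta=1/(40n^2)$. Call a pair $(h,J)$ *basic* if $|h|\le1$. There are at most $(n+1)2^m$ basic pairs at each depth.

**Theorem 5 (evaluation):** Suppose that for every basic pair with $V>0$ we have a number $M\approx_\eta V$ and a supply of independent samples from $\mu/V$. Then for any $(h,J)$ we can compute, with probability at least $3/4$, a number that is $\approx_\xi V(h,J)$. The time is at most $Q$, where

(a) $Q=(2+\log n)^{O(m)}\,\mathrm{poly}(n,b)$ under POS and SUB;

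(b) $Q=2^{O(m)}\,\mathrm{poly}(n,b)$ under POS and NAS.

Both parts construct the following objects. Pairs with $V=0$ are detected and omitted throughout.

**Definition 3 (summary):** A *$\delta$-summary* of $(h,J)$ is a number $M$ together with a sampler whose law $\nu$ satisfies $M\nu\approx_\delta\mu(h,J)$. In particular, $M\approx_\delta V(h,J)$.

The hypothesis of Theorem 5 provides $\eta$-summaries of the basic pairs. A *trial* is a randomized procedure that either outputs a plan or fails.

**Lemma 1 (calibration):** Suppose trials $\sigma$ have known weights $W_\sigma$ and output measures $\rho_\sigma$, with
$$\sum_\sigma W_\sigma\rho_\sigma\approx_\delta\mu(h,J).$$
Then we can construct a $(\delta+\eta)$-summary whose sampler runs trial $\sigma$ at most $e^\delta W_\sigma/V(h,J)$ times in expectation. The construction draws $O(\eta^{-2}\log(1/\zeta))$ samples from this sampler, and errs with probability at most $\zeta$.

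**Proof:** Let $W=\sum W_\sigma$. The sampler chooses $\sigma$ with probability $W_\sigma/W$, runs it, and repeats until success. If $p$ is the success probability of one round, then $Wp\,\nu\approx_\delta\mu(h,J)$. The expected number of runs of $\sigma$ is $W_\sigma/(Wp)$, which gives the stated bound.

Count the rounds needed to obtain the stated number of samples. By the Chernoff bound, this yields $\hat p\approx_{\eta/2}p$ with probability at least $1-\zeta$. Let $M$ be $W\hat p$, rounded to $O(\log n)$ significant bits. QED.

**Proof of Theorem 5:** We may assume $|h|\ge2$ and $V(h,J)>0$. For now, suppose that no calibration errs. The letter $\tau$ denotes a sufficiently large polynomial in $n$ and $b$.

*Part (a).* Arrange the members of $h$ as the leaves of a binary tree of height at most $\lceil\log_2n\rceil$. Working upward, we summarize $(x,J')$ for each node $x\subseteq h$ and each $J'\subseteq J$.

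Let $x$ have children $x_1,x_2$, whose members receive labels 1 and 2. There is one trial for each split $(J_1,J_2)$ of $J'$. It draws plans independently from the summaries of $(x_1,J_1)$ and $(x_2,J_2)$, merges them, and converts the run to a plan. Its weight is $M(x_1,J_1)M(x_2,J_2)$.

By [4], Lemma 1 applies with $\delta$ equal to the sum of the children's errors. By induction the error at $x$ is at most $(2|x|-1)\eta\le1/(20n)$.

By [6], each trial is run at most $e^{2\delta}\le4/3$ times per sample, in expectation. Let $T(d,k)$ be the largest expected sampling time at height at most $d$ with $k$ findings. Then $T(0,k)\le\tau$ and
$$T(d,k)\le\frac43\sum_{j=0}^k\binom kj\big[T(d-1,j)+T(d-1,k-j)+\tau\big].$$
The binomial theorem gives, by induction,
$$T(d,k)\le\tau\,4^d(d+1)^k. \qquad [8]$$
This is within the bound claimed in (a).

*Part (b).* Give each member of $h$ its own label, and identify the labels with these members. By NAS, every subset of $h$ is self-sufficient. We summarize $(h,J')$ for all $J'\subseteq J$ in order of size, and write $M(J')$ for its number. For $J'=\varnothing$, take $M=1$ and uniform thresholds.

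We show by induction that the error for $|J'|=k\ge1$ is at most $(4k-1)\eta$. This is less than $1/(10n)$.

In a run $\omega$ containing $J'$, the labels divide $J'$ into $c(\omega)\le k$ nonempty blocks, ordered by label. Define the *type* of the run as follows.

- If some block has at least $k/3$ members, let $J_1$ be the first such block. The type is (heavy, $J_1$).
- Otherwise let $J_1$ be the union of the shortest initial sequence of blocks having at least $k/3$ members in all. The type is (light, $J_1$), and $|J_1|<2k/3$.

In both cases $J_1\ne\varnothing$, and $J_2=J'\setminus J_1$ has at most $2k/3$ members.

There is one trial for each type $\sigma$. It draws a uniformly random subset $\chi\subseteq h$ and proposes a run, as described below. It keeps the run only if its type is $\sigma$, and then only with probability $2^{c(\omega)-k}$. A run that is kept is converted to a plan.

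We will arrange that, on runs of type $\sigma$, the probability of proposing $\omega$ is approximately
$$\frac{P(\omega)}{U_\sigma}\,\Pr_\chi\big[J_1\subseteq\omega_\chi,\ J_2\subseteq\omega_{h\setminus\chi}\big]=\frac{P(\omega)\,2^{-c(\omega)}}{U_\sigma}, \qquad [9]$$
for a known number $U_\sigma$. The types partition the runs containing $J'$. Lemma 1 will then apply with $W_\sigma=2^kU_\sigma$, and with $\delta$ the largest error in [9]. Below, $\delta_j$ is the error of the summary of $(h,J_j)$.

*Light types.* Draw $\theta^j$ from the summary of $(h,J_j)$, and merge with $G_1=\chi$ and $G_2=h\setminus\chi$. A plan for a subset of $h$ is also a plan for $h$, and Merge rejects inputs that are not plans for the required subsets. So [4] gives [9], with $U_\sigma=M(J_1)M(J_2)$ and error $\delta_1+\delta_2$.

*Heavy types.* Let $\Lambda=\sum_{v\in h}M(\{v\},J_1)$, using the numbers of the basic pairs. If $\Lambda=0$, this type has no runs by [4], and we omit it. Otherwise draw $\theta^2$ from the summary of $(h,J_2)$.

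With $\chi$ and $\theta^2$ fixed, an *attempt* chooses $v$ with probability $M(\{v\},J_1)/\Lambda$, and fails if $v\notin\chi$. It then draws a basic sample $\theta^1$ for $(\{v\},J_1)$, and merges with $G_1=\{v\}$ and $G_2=h\setminus\chi$. By Theorem 3, its output measure $\rho$ satisfies
$$\Lambda\rho(\omega)\approx_\eta P(\omega)\,K(\theta^2;\omega_{h\setminus\chi},J_2)\sum_{v\in\chi}\mathbf 1[J_1\subseteq\omega_{\{v\}}]. \qquad [10]$$
Since $J_1\ne\varnothing$, the last sum is at most $\mathbf 1[J_1\subseteq\omega_\chi]$. Equality holds on runs of type $\sigma$.

If $J_2=\varnothing$, propose the result of one attempt. This gives [9] with error $\eta$ and $U_\sigma=\Lambda\le2nV(h,J')$.

If $J_2\ne\varnothing$, a single attempt could lose a factor $n$ at each level of the recursion. We avoid this by reusing $\theta^2$. Apply [5] with $G_1=\chi$ to [10]. Whatever $\chi$ and $\theta^2$ are, the success probability $p$ of an attempt satisfies
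$$\Lambda p\le e^\eta V(\chi,J_1)\le2M(J_1).$$
Put
$$L=\lceil4/\eta\rceil,\qquad N=\Big\lceil\frac{L\Lambda}{4M(J_1)}\Big\rceil=O(nL).$$
Make $N$ independent attempts with the same $\chi$ and $\theta^2$. If more than $L$ succeed, fail. Otherwise select each successful attempt with probability $1/L$, and fail with the remaining probability.

The probability of proposing $\omega$ is then
$$\frac NL\,\rho(\omega)\,\Pr[\mathrm{Bin}(N-1,p)<L].$$
Since $(N-1)p\le L/2$, Chebyshev's inequality shows that the last factor is at least $1-2/L\ge e^{-\eta}$. Averaging over $\theta^2$ and using [3] gives [9], with error $\delta_2+2\eta$ and
$$U_\sigma=M(J_2)\,\Lambda L/N\le4M(J_1)M(J_2).$$

After calibration, the error is at most the largest of the quantities $\delta_1+\delta_2+\eta$ for light types and $\delta_2+3\eta$ for heavy types. Each is at most $(4k-1)\eta$. This completes the induction.

There are at most $2^{k+1}$ types. By [6] and Lemma 1, each trial is run $O(2^k)$ times per sample in expectation. The exception is the heavy type with $J_2=\varnothing$, which is run $O(n2^k)$ times but needs no recursion. So the largest expected sampling time $T(k)$ with at most $k$ findings satisfies
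$$T(k)\le O(4^k)\,\big[T(\lfloor2k/3\rfloor)+\tau\big]. \qquad [11]$$
The exponents form a geometric series, and hence $T(m)\le2^{O(m)}\tau$.

*Failure probability.* Either construction makes at most $2n2^m$ calibrations. Take $\zeta=1/(16n2^m)$, so that all are correct with probability at least $7/8$. By [8] or [11], we can choose $Q$ of the stated form so that the expected time until completion or the first incorrect calibration is at most $Q/8$. Stop after $Q$ steps. By Markov's inequality, the answer is obtained and is correct with probability at least $3/4$. QED.

## 8 SEARCH METHOD AND ABSOLUTE PROBABILITIES

Evaluation needs basic samples, and we obtain these by searching with the evaluations at greater depths. Sampling from approximate counts and correcting by rejection is due to Jerrum, Valiant and Vazirani (1986). Reusing one stock of samples for all evaluations is the device of Arenas et al. (2021), also used by Feng and Guo (2023).

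A *guide* at depth $u$ is a stored deterministic procedure $\tilde V_u$ such that $\tilde V_u(h,J)\approx_\xi V_u(h,J)$ for all $h\subseteq[u]$ and $J\subseteq F$.

**Lemma 2 (guided descent):** Suppose we have guides at depths $i+1,\dots,n$, and $V_i(h,J)>0$. With $O(n)$ expected calls to the guides we can sample exactly from $\mu_i(h,J)/V_i(h,J)$. With $O(n\varepsilon^{-2}\log(1/\zeta))$ calls we can estimate $V_i(h,J)$ within a factor $1\pm\varepsilon$, with probability at least $1-\zeta$.

**Proof:** Start at $x_i=h$. For $u=i+1,\dots,n$, choose between $x_u=x_{u-1}\cup\{u\}$ and $x_u=x_{u-1}$ in proportion to the two terms of [1], with $\tilde V_u$ in place of $V_u$. Let $Z_u$ be the sum of these terms. Then $Z_u\approx_\xi V_{u-1}(x_{u-1},J)$.

Let $P(x)$ be the probability that $C_i(h,\theta)=x$, and $q(x)$ the probability that the descent ends at $x$. Then $q(x)>0$ exactly when $P(x)>0$ and $J\subseteq x$. For such $x$, the computable weight
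$$Y=\frac{P(x)}{q(x)}=\prod_{u>i}\frac{Z_u}{\tilde V_u(x_u,J)}$$
satisfies $Y\approx_1V_i(h,J)$, because the exact ratios telescope and $2n\xi=1$. Its mean is $V_i(h,J)$. Hoeffding's inequality gives the estimate.

To sample, accept $x$ with probability $Y/(8Z_{i+1})$, which is at most $e^{3/2}/8<1$. An accepted set has probability proportional to $P(x)\mathbf 1[J\subseteq x]$. The acceptance rate is $V_i(h,J)/(8Z_{i+1})>1/14$. Convert the accepted set to thresholds. QED.

**Proof of Theorem 1:** If $P(F)=0$, we detect this and stop. Otherwise we construct guides from the bottom up. At depth $n$ we use the exact value $\mathbf 1[J\subseteq h]$.

Suppose all guides below depth $i$ are correct. Let $R$ be a sufficiently large constant times $n+\log(1/\gamma)$. Use Lemma 2 to estimate $V_i$ for every basic pair within a factor $e^{\pm\eta}$. With fresh randomness, store $RQ$ independent exact samples for each basic pair with $V_i>0$. Store also $RQ$ random bits.

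Define $\tilde V_i(h,J)$ as the median of $R$ executions of Theorem 5, each reading its own portion of the stored data. For a fixed pair $(h,J)$ these executions are independent, so the median is wrong with probability at most $e^{-R/8}$. There are at most $4^n$ pairs. By the union bound, we can arrange that the basic estimates and all these medians are correct with probability at least $1-\gamma/(3n)$.

In that event $\tilde V_i$ is a guide. It is correct on every input, so later adaptive queries cause no difficulty. Errors do not accumulate with depth, because Lemma 2 gives exact samples and new estimates at each depth.

Once all guides are built, apply Lemma 2 to $(\varnothing,F)$ at depth 0. This gives the estimate and the posterior sampler.

A call to a guide costs about $RQ$ steps, so the total time is
$$2^mQ^2\,\mathrm{poly}\big(n,b,1/\varepsilon,\log(1/\gamma)\big).$$
The rejection loops of Lemma 2 have constant success probability, so imposing a time limit of this form adds at most $\gamma/3$ to the failure probability. Finally, $y^k\le k!\,e^y$ shows that $(2+\log n)^{O(m)}\le m^{O(m)}\mathrm{poly}(n)$. QED.

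## 9 OTHER VARIABLES AND OTHER EVIDENCE

A variable whose probability changes by only a bounded factor need obey no sign conditions. This permits, for example, arbitrary dependence among diseases as long as their overall relative risks are bounded.

**Theorem 6 (bounded influences):** Suppose POS and SUB hold except at any number of *exceptional* variables. For each of these, suppose we know a positive multiple $c_u$ of $2^{-b}$ with $c_u\le g_u(s)\le\kappa c_u$ for all $s$. Then Theorem 1 holds with the time multiplied by $(2\kappa)^m$.

**Proof:** Let $t=\lceil\log_2\kappa\rceil$. For $0\le j\le t$, form the network $B_j$ by replacing each exceptional gate with the constant $2^{-j}\min(1,2^tc_u)$. These networks satisfy POS and SUB. Under common thresholds, on a finer grid if necessary, induction shows that the true present set lies between those of $B_t$ and $B_0$.

We claim that $P_{B_j}(F)\le2^mP_{B_{j+1}}(F)$. In these networks the exceptional variables have no parents, so we may number them first. Let $h$ be the set of those present in $B_j$. A uniformly random subset $\chi\subseteq h$ has the corresponding law in $B_{j+1}$. For fixed $h$,
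$$
\begin{aligned}
V(h,F)&\le\sum_{\text{splits}}E_\chi\big[V(\chi,J_1)\,V(h\setminus\chi,J_2)\big]\\
&\le\sum_{\text{splits}}E_\chi V(\chi,J_1)\;E_\chi V(\chi,J_2)\;\le\;2^m\,E_\chi V(\chi,F).
\end{aligned}
$$
The first step is [7]. The second is Harris's inequality for an increasing and a decreasing function of $\chi$, using that $h\setminus\chi$ has the same law as $\chi$. The third is Harris's inequality for two increasing functions, followed by [6]. Averaging over $h$ proves the claim.

Hence $P(F)\ge(2\kappa)^{-m}P_{B_0}(F)$. Use Theorem 1 to sample plans for $B_0$, and keep those that are plans in the true network. The kept plans give exact posterior samples. The acceptance rate is $P(F)/P_{B_0}(F)$, and estimating it gives $P(F)$. QED.

Further evidence $E$ of any kind can be included by rejecting posterior samples, at an extra cost factor $1/P(E\mid F)$. Suppose $E$ consists of $m'$ negative findings at childless variables, each with false-negative rate at least $\beta$, meaning $g_u\le1-\beta$. Then this factor is at most $\beta^{-m'}$.

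## 10 LIMITS OF TRACTABILITY

All the reductions start from Vertex Cover. Take a graph with $N$ vertices and $e$ edges, and an integer $k\le N$. Its *cover network* has an independent disease of prior $p=2^{-N-5}$ for each vertex, and for each edge the OR of its endpoints.

If there is a cover of size at most $k$, all edge variables are present with probability at least $p^k$. Otherwise this probability is at most $2^Np^{k+1}=p^k/32$.

**Proof of Theorem 2:** For (a), treat the variables with leaky gates from $\Gamma$ as exceptional. Theorem 6 applies with $c_u=g_u(\varnothing)$ and a constant $\kappa$.

For (b), some $g\in\Gamma$ has $g(\varnothing)=0$ and $g(s\cup s')>g(s)+g(s')$ for disjoint $s,s'$. We use it to build an AND with exponentially small error.

Feed copies of one variable to the inputs in $s$, and copies of another to those in $s'$. Hold the other inputs absent. Put
$$\pi=g(s\cup s'),\qquad c=\big(g(s)+g(s')\big)/\pi<1.$$
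If the two variables are independently present with probability $r$, this two-input gate fires with probability $\pi\psi(r)$, where $\psi(r)=cr+(1-c)r^2$.

Fix $r^*\in(c,1)$. Choose $A>1$, with $A/\pi$ dyadic, so close to 1 that
$$Ac<r^*\qquad\text{and}\qquad\alpha:=A\psi(r^*)/r^*<1.$$
Let $w$ be a power of two. Layer 0 consists of $w$ copies of the two-input gate, all applied to the inputs $x,y$. If $X_j$ gates fire in layer $j$, put
$$r_j=\min\big(1,\;AX_j/(\pi w)\big).$$
Add $2w$ capped linear variables, each present with probability $r_j$. Feed them in disjoint pairs to the $w$ gates of layer $j+1$. The output is one capped linear variable, present with probability $r_w$.

Suppose $x$ and $y$ are both present. Since $A>1$, Hoeffding's inequality shows that $r_0=\dots=r_w=1$, except with probability $(w+1)2^{-\Omega(w)}$.

Suppose instead that one is absent. Then $AX_0/(\pi w)$ has mean at most $Ac<r^*$. Given $r_j\le r^*$, the mean of $AX_{j+1}/(\pi w)$ is $A\psi(r_j)\le\alpha r_j$. So all the $r_j$ are at most $r^*$, except with probability $(w+1)2^{-\Omega(w)}$. The expectation of $r_w$ restricted to this event is at most $\alpha^w$.

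The output therefore equals $x$ AND $y$, except with probability $2^{-\Omega(w)}$.

Now combine the edge variables of the cover network with these ANDs. A polynomial $w$ makes the total error at most $p^k/32$. The final output then has probability at least $31p^k/32$ if a small cover exists, and at most $p^k/16$ otherwise. A factor-2 approximation distinguishes these cases.

For posteriors, add an independent disease $d$ with prior $p^k/4$. Let the finding be the OR of $d$ and the final output. The posterior of $d$ is at most $8/31$ in the first case and at least $4/5$ in the second. These differ by more than $1/2$. QED.

**Theorem 7 (further limits):** Consider approximating the probability of the evidence within a factor 2.

(a) With positive influences and negative product synergy, this is NP-hard for three levels and one positive finding.

(b) Under POS and NAS, it is NP-hard for one negative finding.

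(c) Under POS and NAS, it cannot be done for $m$ positive findings in time $2^{o(m)}\mathrm{poly}(n,b)$, unless the randomized exponential time hypothesis fails.

**Proof:** For (a), add one finding below the edge variables of the cover network. Let it be present with probability $(p^k/32)^j$ when $j$ of them are absent. This gate is increasing and has product form, so it satisfies Henrion's synergy condition with equality. The OR gates satisfy it too. The finding has probability at least $p^k$ if a small cover exists, and at most $p^k/16$ otherwise.

For (b), put $p=2^{-N-e-5}$ and make each vertex *absent* with probability $p$. Give each edge the gate $|s|/2$ on its two endpoints, and let the finding be the OR of the edges. It can be absent only if the absent vertices form a cover. The probability of this evidence is at least $p^k2^{-e}$ if a small cover exists, and at most $2^Np^{k+1}=p^k2^{-e}/32$ otherwise.

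For (c), observe all $m=e$ edge variables of the cover network. Under the stated hypothesis, Vertex Cover has no randomized $2^{o(e)}\mathrm{poly}(N)$ algorithm (Impagliazzo, Paturi & Zane, 2001). QED.

## CONCLUSIONS

Qualitative knowledge supports efficient diagnosis well beyond two-level networks. With positive, subadditive influences, the time is polynomial for any fixed number of positive findings, with a degree that does not depend on that number. Depth, loops, dependence among diseases and the rarity of the evidence are all unrestricted.

The relevant notion of synergy is additive. Negative product synergy, which underlies the bounds of TopN, already permits hard instances with three levels and one finding. Among increasing leak-free gates used alongside capped linear ones, subadditivity is exactly the boundary, unless NP = RP.

The algorithm has limitations. Its polynomial has high degree, and I have not implemented it. Negative findings carry an extra cost, which Theorem 7 shows cannot be removed in general. Its error bounds hold with any desired confidence, whereas those of TopN hold with certainty. Whether a deterministic search can achieve the same guarantees remains open.
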